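\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\def\eps{\varepsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\HH{\mathcal H}
\def\QV{\langle X,X\rangle_1}
\def\EQV{\widehat{\langle X,X\rangle}_1}

\begin{document}
\begin{frontmatter}
\title{Volatility Inference beyond the $n^{1/4}$ Rate under Endogenous Time and Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate $n^{1/4}$ is the accepted benchmark for estimating integrated volatility from $n$ noisy prices. We show that it ceases to be optimal when the sampling times are endogenous at the sub-grid level. Suppose that the sampling intensity responds to the latent price over a horizon $n^{-\alpha}$, through an unknown smooth mechanism with non-vanishing sensitivity. Then the exponent of the minimax rate is $(1+\alpha)/4$ for $\alpha\le1/3$, $(1-\alpha)/2$ for $1/3\le\alpha\le1/2$, and $1/4$ for $\alpha\ge1/2$. In particular it can reach $1/3$. For $\alpha<1/3$ our estimator satisfies a feasible central limit theorem at the exact optimal rate, without asymptotic bias. For $0<\alpha<1/2$ a polynomial gain over $n^{1/4}$ remains when the sensitivity is allowed to change sign.
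\end{abstract}
\end{frontmatter}

\section{Introduction}
A high-frequency record contains two series: the prices, and the times at which they were observed. Let the latent log price be
\begin{equation}\label{eq:X}
dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],
\end{equation}
with $W$ a Brownian motion. We wish to estimate the integrated volatility $\QV=\int_0^1\sigma_t^2dt$ from a number of observations of order $n$. Two features of the data complicate this task:
\begin{itemize}[noitemsep]
\item[(a)] prices carry microstructure noise, so that one sees $Y_{t_i}=X_{t_i}+\eps_i$;
\item[(b)] the times $t_i$ are endogenous, that is, they depend on $X$.
\end{itemize}

Under (a) alone the optimal rate is $n^{1/4}$ (Gloter and Jacod, 2001; Rei\ss, 2011). It is attained by the estimators of Zhang (2006), Barndorff-Nielsen et al.\ (2008) and Jacod et al.\ (2009), among others. Under (b) alone, Fukasawa (2010) and Li et al.\ (2014) showed that realized volatility acquires an asymptotic bias. The bias is governed by the tricity, a normalized sum of cubed returns.

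Li, Zhang and Zheng (2013) treated (a) and (b) together in a general setting. They measure endogeneity on sub-grids of frequency $\ell\asymp n^\alpha$, whose returns span $q\approx n/\ell$ observations. For $1/3<\alpha<1/2$ they obtain a limit theorem at rate $\sqrt\ell$, with a bias determined by the sub-grid tricity. This rate comes arbitrarily close to $n^{1/4}$. Koike (2017) reached $n^{1/4}$ under the condition that the scaled conditional mean durations converge. In that case endogeneity leaves no trace in the limit law of pre-averaging.

In these works endogeneity is a nuisance and $n^{1/4}$ is the goal. However, the lower bound behind this goal assumes exogenous times, and times that depend on $X$ are themselves measurements of $X$. In this paper we determine how much they are worth. We let the sampling intensity respond to the price over a horizon $1/\ell=n^{-\alpha}$, and we leave the form of the response unspecified. The minimax rate turns out to have exponent
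\begin{equation}\label{eq:gamma}
\gamma(\alpha)=\begin{cases}(1+\alpha)/4,&0\le\alpha\le1/3,\\ (1-\alpha)/2,&1/3\le\alpha\le1/2,\\ 1/4,&1/2\le\alpha\le1.\end{cases}
\end{equation}
Thus $n^{1/4}$ is beaten for every $0<\alpha<1/2$. For $1/3<\alpha<1/2$, endogeneity of the kind that biases the sub-grid estimator at rate $\sqrt\ell$ allows estimation at nearly the rate $\sqrt q$.

Rates faster than $n^{1/4}$ are known when the noise has special structure. Examples are uncertainty zones (Robert and Rosenbaum, 2012), noise explained by trading information (Li, Xie and Zheng, 2016) and one-sided noise (Bibinger, Jirak and Rei\ss, 2016). Our noise may be i.i.d.\ Gaussian of fixed variance. The closest precedent for our viewpoint is Delattre, Robert and Rosenbaum (2013), who recover a Brownian efficient price from a Cox process. Their intensity is a monotone function of the position of the price within a known tick, which fixes the price scale. Here the scale has to be learned from noisy prices, and this produces the descending branch of \eqref{eq:gamma}. Also related are Dahlhaus and Tunyavetchakit (2016), who use trading intensity to improve spot volatility estimates in a time-changed model, and Bibinger et al.\ (2014), who show that a correlated second asset lowers the asymptotic variance.

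Section~\ref{sec:setup} describes the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} discusses their limits. All proofs are in the Appendix.

\section{Setup and assumptions}\label{sec:setup}
Fix $\alpha\in[0,1]$ and put $\ell=n^\alpha$ and $q=n/\ell$. The processes in \eqref{eq:X} are progressively measurable for a filtration $(\F_t)$ in which $W$ is a Brownian motion. The data are the pairs $(t_i,Y_{t_i})$ with $t_i\le1$. Fix constants $K,K_1,K_2,\ldots\ge1$.

A process $F$, which may depend on $n$, is called \emph{smooth} if the following holds. There are continuous $(\F_t)$-semimartingales $F^{(I)}$, indexed by the finite strings $I$ of zeros and ones, with $F^{(\emptyset)}=F$ and
\begin{equation}\label{eq:smooth}
dF^{(I)}_t=\ell F^{(I0)}_t\,dt+\sqrt\ell\,F^{(I1)}_t\circ dX_t ,
\end{equation}
and every moment of every $F^{(I)}_t$ is bounded in $t$ and $n$. Here $\circ$ denotes Stratonovich integration. This is an infinite-order version of Gubinelli's (2004) controlled paths, scaled so that $F$ can change by order one in time $1/\ell$. By the chain rule, sums and products of smooth processes are smooth. So is the reciprocal of a non-vanishing smooth process with bounded negative moments.

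Our conditions are as follows.
\begin{itemize}[noitemsep]
\item[C(1).] $|\mu_t|\le K$, $K^{-1}\le\sigma_t\le K$, and $E(\sigma_t-\sigma_s)^2\le K|t-s|$.
\item[C(2).] Given $\F_1$, the $t_i$ are the points of a Poisson process $N$ with intensity $nV_t>0$.
\item[C(3).] The $\eps_i$ are independent, centered and of variance at most $K$. They are independent of $\F_1$ and $N$ jointly.
\item[C(4).] $V$ is smooth, with $E|V_t^{(I)}|^p\le K_{|I|+p}$ and $EV_t^{-p}\le K_p$ for all $I$, $t$ and integers $p\ge1$.
\item[C(5).] The \emph{sensitivity} $b=V^{(1)}$ does not vanish, and $E|b_t|^{-p}\le K_p$ for all $t$ and $p$.
\end{itemize}
Let $\mathcal P_n(\alpha)$ be the set of models satisfying C(1)--C(5). The statistician knows $n$ and $\alpha$, but nothing further about $V$. Only the order of $\ell$ matters, since constant factors can be absorbed into the $V^{(I)}$. In It\^o form,
\begin{equation}\label{eq:V}
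dV_t=\ell a_t\,dt+\sqrt\ell\,b_t\,dX_t,\qquad a=V^{(0)}+\tfrac12\sigma^2V^{(11)} .
\end{equation}

For an example, take the weighted recent return
\[
U_t=\sqrt\ell\int_0^tk(\ell(t-s))\,dX_s ,
\]
where $k$ and all its derivatives decay exponentially and $k(0)\ne0$. It is smooth, and $V=Ge^{cU}$ satisfies C(4)--C(5) for any $c\neq0$. The baseline $G$ can be a positive $C^\infty$ function of the time of day. It can also be $1+\ell\int_0^tk_0(\ell(t-s))z_s\,ds$, where $0\le k_0\in C_c^\infty(0,\infty)$ and $z\ge0$ is any bounded progressive process, such as $\sigma^2$ or an exogenous activity variable. None of $k$, $c$ and $G$ need be known.

Li, Zhang and Zheng (2013, Remark 1) note that the sub-grid tricity vanishes for the usual hitting schemes. It does not vanish in our class. Up to edge terms, the statistic below is the one in their condition C(7).

\begin{Pro}\label{pro:tri}
Let $0<\alpha<1$, $X=W$ and $V=e^U$, where $U$ is the stationary solution of $dU=-\ell U\,dt+\sqrt\ell\,dX$. Under C(2) there is a constant $\bar v<0$ such that, for each $t\in[0,1]$,
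\[
\frac{\sqrt\ell}{q}\sum_{i:\ t_{i+\lfloor q\rfloor}\le t}\big(X_{t_{i+\lfloor q\rfloor}}-X_{t_i}\big)^3\overset p\longrightarrow\bar v\,t .
\]
\end{Pro}
The proof is in \ref{app:tri}.

\section{Main results}\label{sec:main}
We construct the estimator first. We then turn to optimality, to inference, and to responses that violate C(5).

\subsection{The estimator: local regression on the intensity}
By \eqref{eq:V}, $\QV=\int_0^1h_t^2\,d\langle V,V\rangle_t$, where $h=1/(\sqrt\ell\,b)$ is the slope of the price with respect to the intensity. We estimate $\langle V,V\rangle$ from the times alone. The prices are used only to estimate $h$.

Let $\alpha<1/2$. Choose $\eta\in(0,1/2-\alpha)$ and an integer $d\ge1/\eta$, and set
\[
\Delta=1/\lceil n^{\alpha+\eta}\rceil,\qquad m=2\lceil n^{-\eta}\sqrt q/2\rceil,\qquad\delta=\Delta/m\sim(n\ell)^{-1/2}.
\]
Divide $[0,1)$ into \emph{blocks} of length $\Delta$, each made of $m$ \emph{cells}. Cell $j$ is $[(j-1)\delta,j\delta)$. Let $N_j$ be the number of observations in cell $j$ and $\overline Y_j$ their average. Let $\widehat V$ be the step function equal to $N_j/(n\delta)$ on cell $j$.

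\emph{Variation of the intensity.} For $1\le j\le1/\delta-2$ put
\[
g_j(t)=\sin\Big(\frac{\pi(t-j\delta)}{2\delta}\Big)1_{[j\delta,(j+2)\delta]}(t),\qquad
D_j=\frac1{n^2}\sum_{i\ne k}g_j'(t_i)g_j'(t_k).
\]
Then $\sum_jg_j^2=1$ on $[2\delta,1-\delta]$, and $D_j$ is conditionally unbiased for $(\int g_j\,dV)^2$. Sine windows are used by Rei\ss\ (2011). Related statistics for latent intensities appear in Stoltenberg, Mykland and Zhang (2022).

\emph{Slope.} A \emph{word} is either $(k)$ or $(k,w)$, where $k\ge0$ is an integer and $w$ is a word. Weights are defined by $|(k)|=k$ and $|(k,w)|=k+1+|w|$. For a path $v$ on a block, with time $s$ counted from the start of the block, let
\[
Z_{(k)}(v)(s)=v(s)^k,\qquad Z_{(k,w)}(v)(s)=v(s)^k\int_0^sZ_w(v)(s')\,ds' .
\]
Let $\partial$ act linearly on these expressions by replacing the outer factor $v(s)^k$ with $kv(s)^{k-1}$.

On each block, and for each $r\in\{0,1\}$, use the cells $j\equiv r\pmod2$ to regress $\overline Y_j$ by least squares on $(Z_w(\widehat V))_{|w|\le d}$, evaluated at the left end of cell $j$. Apply $\partial$ to the fitted combination. For every cell $j$ of the block, of either parity, let $\widehat h_j^{\,r}$ be the resulting value at the left end of that cell. If a cell of the block is empty or the design is singular, set $\widehat h^{\,r}_j=0$. This is a form of regression on the signature of a path, as in Levin, Lyons and Ni (2013), with the difference that our path is itself estimated.

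The estimator is
\[
\EQV=\sum_jT_j,\qquad T_j=\widehat h_j^{\,0}\,\widehat h_j^{\,1}\,D_j .
\]
The two slopes use disjoint sets of prices, so no correction for the noise variance is needed.

\begin{Thm}\label{thm:upper}
Let $0\le\alpha<1/2$, and let $\eta$ and $d$ be as above. Uniformly over $\mathcal P_n(\alpha)$,
\[
\EQV-\QV=O_p\big((n\ell)^{-1/4}+n^{2\eta}q^{-1/2}\big).
\]
\end{Thm}
The proof is in \ref{app:upper}. For $\alpha<1/3$ and small $\eta$ the rate is exactly $n^{\gamma(\alpha)}$. For $1/3\le\alpha<1/2$ it is $n^{\gamma(\alpha)-2\eta}$, with $\eta$ as small as we please.

\subsection{Optimality}
\begin{Thm}\label{thm:lower}
\begin{itemize}[noitemsep]
\item[(i)] Let $0\le\alpha\le1$. If the constants $K,K_1,\ldots$ are large enough, there is $c>0$ such that, for all $n$ and every estimator $\widehat Q$,
\[
\sup_{P\in\mathcal P_n(\alpha)}P\big(|\widehat Q-\QV|\ge c\,n^{-\gamma(\alpha)}\big)\ge\tfrac14 .
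\]
\item[(ii)] Let $1/2\le\alpha\le1$. There is an estimator whose error is $O_p(n^{-1/4+\eta})$ for every $\eta>0$, uniformly over $\mathcal P_n(\alpha)$.
\end{itemize}
Hence, by Theorem~\ref{thm:upper}, $\gamma(\alpha)$ is the exponent of the minimax rate for every $\alpha\in[0,1]$.
\end{Thm}
The proof is in \ref{app:lower}.

\begin{Rem}
The lower bound uses only constant volatility and Gaussian noise. Its first branch holds even if the mechanism is known, and reflects the Poisson error in $\widehat V$. Its second branch holds as soon as the strength and the exact length of an exponential memory are unknown. For $\alpha\le1/2$, ignorance of the whole mechanism therefore costs no more in the exponent than ignorance of two numbers.
\end{Rem}

\subsection{A feasible central limit theorem}
Put $\psi_t=\pi^2V_t/(4b_t^2)$, and define
\begin{align*}
\Sigma_n&=\int_0^1\Big\{2(\sigma_t^2+\psi_t)^2+\frac4{\pi^2}(\sigma_t^2-\psi_t)^2\Big\}dt,\\
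\widehat\Sigma_n&=\frac1\delta\sum_j(T_j-T_{j+3})\Big\{\tfrac12(T_j-T_{j+3})+T_{j+1}-T_{j+4}\Big\}.
\end{align*}

\begin{Thm}\label{thm:clt}
Assume C(1)--C(5), with $(\F_t)$ and $X$ not depending on $n$. Let $\alpha<1/3$, $0<\eta<(1-3\alpha)/4$ and $d\ge1/\eta$. Suppose that $\Sigma_n\overset p\to\Sigma$. Then, $\F_1$-stably in law,
\[
(n\ell)^{1/4}\big(\EQV-\QV\big)\Longrightarrow\Sigma^{1/2}\mathcal N,
\]
where $\mathcal N$ is standard normal and independent of $\F_1$. Moreover $\widehat\Sigma_n\overset p\to\Sigma$, so the studentized error is asymptotically standard normal.
\end{Thm}
The proof is in \ref{app:clt}. The convergence of $\Sigma_n$ is an averaging condition. In the model of Proposition~\ref{pro:tri}, for instance, it follows from the ergodic theorem.

\subsection{Responses that change sign}
Condition C(5) excludes an intensity that rises after large moves in either direction, such as $V=1+U^2$. It also excludes one that is periodic in the price, such as $V=2+\cos(\sqrt\ell X)$. By the occupation time formula, both examples satisfy the following condition for a suitable $K$.
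\begin{itemize}
\item[C(5$'$).] $\int_0^1P(|b_t|\le x)\,dt\le Kx^{1/K}$ for all $x>0$.
\end{itemize}

\begin{Thm}\label{thm:deg}
Let $0<\alpha<1/2$. There are $\gamma'>1/4$ and an estimator whose error is $O_p(n^{-\gamma'})$, uniformly over the models satisfying C(1)--C(4) and C(5$'$).
\end{Thm}
The estimator uses the terms $T_j$ where the times indicate that $|b|$ is not small, and pre-averaging elsewhere. It is constructed in \ref{app:deg}.

\begin{Rem}\label{rem:exo}
Condition C(4) allows exogenous randomness in the intensity if that randomness is smooth over the horizon $1/\ell$. It excludes a Brownian component independent of $X$. Some such restriction is necessary. We show in \ref{app:lower} that an independent component as large as the price-driven one restores the lower bound $n^{-1/4}$ for every $\alpha$.
\end{Rem}

\section{Concluding remarks}\label{sec:concl}
Endogenous times can change the optimal rate of volatility estimation under microstructure noise, even when nothing is known about their mechanism beyond smoothness. They do so when the response is faster than the observation period and slower than the pre-averaging window $n^{-1/2}$.

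Several questions are left open. For $\alpha\ge1/3$ our upper and lower bounds agree only up to an arbitrarily small power of $n$. The exponent $\alpha$ is taken as known, and the best exponent under C(5$'$) is not identified. Finally, the results are asymptotic. The local regressions are large when $\eta$ is small, and we have not studied their finite sample behavior.

\appendix
\section{Proofs}
\subsection{Prerequisites}
All bounds are uniform over the class of models and over cells and blocks. The letters $C$ and $c$ denote positive constants. We write $Z\prec x$, or $Z=O_\prec(x)$, if $\|Z\|_p\le n^{o(1)}x$ for every $p$. A bound ``on an event'' refers to $Z$ times the indicator of that event. An event is \emph{overwhelming} if its complement has probability $O(n^{-p})$ for every $p$.

The relation $\prec$ is preserved by products and by maxima over polynomially many indices. By Markov's inequality, $Z\prec x$ implies $|Z|\le n^{o(1)}x$ on an overwhelming event.

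If $F$ is smooth, the Burkholder--Davis--Gundy (BDG) inequality gives
\begin{equation}\label{eq:osc}
\sup_t|F_t|\prec1,\qquad\sup_{u\le t\le u+x}|F_t-F_u|\prec\sqrt{\ell x}\quad(x\le1/\ell).
\end{equation}
This remains true if the moment bounds in the definition of smoothness are relaxed to $n^{o(1)}$. It applies in particular to $1/V$.

Let $\G_t=\F_t\vee\sigma(N_s:s\le t)$ and $\HH_t=\F_1\vee\G_t$. Since $V$ is adapted, $W$ is a $(\G_t)$-Brownian motion. We call $(\zeta_j)$ \emph{lagged martingale differences} if, for one of these two filtrations, $\zeta_j$ is centered given time $(j-1)\delta$ and is measurable a bounded number of cells later. Splitting into residue classes and applying Burkholder's inequality gives
\begin{equation}\label{eq:md}
\Big\|\sum_j\zeta_j\Big\|_p\le C_p\Big(\sum_j\|\zeta_j\|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}

For a process $F$, let $\overline F_j$ be its time average over cell $j$, and let $F_{[j]}=\int g_j\,dF$. Put $\theta=\ell\Delta$. Then
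\[
\theta\sim n^{-\eta},\qquad \ell\delta\sim(n\delta)^{-1}\sim q^{-1/2}\le C/m,\qquad n\delta\theta\sim m,\qquad\theta^{d/2}\le C/m .
\]
Let $f$ be $\F_1$-measurable and supported in two cells, with $\sup|f|\prec x$. Rosenthal's inequality gives
\begin{equation}\label{eq:pois}
\int f\,(dN-nV\,dt)\prec x\sqrt{n\delta}.
\end{equation}
Since $V_{[j]}=-\int g_j'V\,dt\prec\sqrt{\ell\delta}$, it follows that $D_j\prec\ell\delta$. The Poisson moment formulas give $E(D_j|\F_1)=V_{[j]}^2$ and
\begin{equation}\label{eq:cov}
{\rm Cov}(D_j,D_k|\F_1)=4V_{[j]}V_{[k]}s_{jk}+2s_{jk}^2,\qquad s_{jk}=\frac1n\int g_j'g_k'V\,dt .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We prove an expansion that also serves Theorems~\ref{thm:clt} and~\ref{thm:deg}. Assume C(1)--C(4). Let $H$ be smooth, with moment bounds $n^{o(1)}$, and let $|Hb|\le1$. Call a block \emph{regular} if $Hb=1$ throughout it. Put
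\[
M_j=\overline H_j^{\,2}\,(D_j-V_{[j]}^2)/\ell .
\]

\begin{Pro}\label{pro:key}
Let $\lambda_j\in[0,1]$ be $\G_{(j-1)\delta}$-measurable. Suppose that, with overwhelming probability, every cell with $\lambda_j>0$ lies in a regular block. Then there is an overwhelming event $\Omega_n\in\HH_1$ such that
\[
E\Big[1_{\Omega_n}\Big|\sum_j\lambda_j\big(T_j-X_{[j]}^2-M_j\big)\Big|\Big]\le n^{o(1)}/m .
\]
\end{Pro}

The proof occupies Steps 1--5, and Step 6 deduces the theorem. In Steps 1--3 we fix a block starting at $u_0$ and use the coordinates
\[
t=u_0+s\Delta,\qquad x(s)=\frac{X_t-X_{u_0}}{\sqrt\Delta},\qquad v(s)=\frac{V_t-V_{u_0}}{\sqrt\theta},\qquad\widehat v(s)=\frac{\widehat V_t-V_{u_0}}{\sqrt\theta}.
\]
The span of the regressors contains the constants. It is unchanged by affine maps of the path and by rescaling time, and $\partial$ obeys the chain rule under these maps. We may therefore run the regression in the new coordinates, where the fitted slope is $\sqrt\ell\,\widehat h_j^{\,r}$. Write $Z=(Z_w(v))_{|w|\le d}$ and $\widehat Z=(Z_w(\widehat v))_{|w|\le d}$.

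\subsubsection*{Step 1: The price as a function of the intensity}
\begin{Lem}\label{lem:taylor}
There is an $\F_1$-measurable vector $\beta\prec1$ such that, on the event that the block is regular,
\[
\sup_s|x-\beta\cdot Z|+\sup_s|H-\beta\cdot\partial Z|\prec1/m .
\]
\end{Lem}
\begin{proof}
Let $\mathcal Z_r$ consist of the combinations of words of weight at most $r$ with $\F_1$-measurable coefficients $\prec1$, and let $\mathcal Z_{-1}=\{0\}$. Integration by parts gives
\[
\int_0^sZ_{(k)}\circ dv=\frac{Z_{(k+1)}(s)}{k+1},\qquad
\int_0^sZ_{(k,w)}\circ dv=\frac{Z_{(k+1,w)}(s)-\int_0^sv^{k+1}Z_w\,ds'}{k+1}.
\]
Thus for $P\in\mathcal Z_r$ both $\int P\,ds$ and $\int P\circ dv$ belong to $\mathcal Z_{r+1}$, and
\begin{equation}\label{eq:partial}
\partial\int P\,ds=0,\qquad\partial\int P\circ dv=P .
\end{equation}

Call an It\^o process in the time $s$ \emph{tame} if its initial value and the suprema of its coefficients are $\prec1$. The process $v$ is tame. If $R$ is tame, then $\sup|R|\prec1$, and $\int R\,ds$ and $\int R\circ dv$ are tame.

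Let $\mathcal A$ be the algebra generated by the $V^{(I)}$ and $H^{(I)}$. Its elements are tame. On a regular block, \eqref{eq:smooth} yields $\sqrt\ell\,dX=H\circ dV-\ell HV^{(0)}dt$. Here and below we use the local property of stochastic integrals. Hence each $F\in\mathcal A$ satisfies
\[
F=F(0)+\theta\int\big(F^{(0)}-F^{(1)}HV^{(0)}\big)ds+\sqrt\theta\int F^{(1)}H\circ dv ,
\]
and both integrands are in $\mathcal A$. By induction on $r$, each $F\in\mathcal A$ equals $P+\theta^{r/2}R$ on a regular block, with $P\in\mathcal Z_{r-1}$ and $R$ tame.

Apply this with $r=d$ to the two integrands in
\[
x=\int H\circ dv-\sqrt\theta\int HV^{(0)}ds .
\]
The lemma follows from \eqref{eq:partial} and $\theta^{d/2}\le C/m$.
\end{proof}

\subsubsection*{Step 2: The design is well conditioned}
The next argument follows the idea of the deterministic Norris lemma of Hairer and Pillai (2013).

\begin{Lem}\label{lem:gram}
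With overwhelming probability, on every regular block the smallest eigenvalue of $\Gamma=\int_0^1ZZ^\top ds$ is at least $n^{-o(1)}$.
\end{Lem}
\begin{proof}
There is a sequence $L_n=n^{o(1)}$ such that, with overwhelming probability, the following holds on every regular block. For every interval $J\subset[0,1]$ of length $|J|\ge1/n$,
\begin{equation}\label{eq:rough}
L_n^{-1}|J|^{1/2}\le\sup_{s,s'\in J}|v(s)-v(s')|\le L_n|J|^{1/2}.
\end{equation}
It suffices to check this on dyadic intervals. The upper bound is \eqref{eq:osc}. For the lower bound, note that the drift of $v$ is $\prec\sqrt\theta$. Its quadratic variation has density $b^2\sigma^2=\sigma^2/H^2\ge n^{-o(1)}$. By time change, a continuous martingale accumulates quadratic variation $T$ while oscillating by less than $y$ with probability at most $Ce^{-cT/y^2}$. This proves \eqref{eq:rough}.

The rest is deterministic. Take any sequence of paths with $v(0)=0$ satisfying \eqref{eq:rough}. Call a sequence of numbers \emph{small} if it is $O(n^{-c})$ for some $c\in(0,1)$. Let $y=z\cdot Z$ with $|z|\le1$. We claim that if $\|y\|_\infty$ is small, then $|z|$ is small.

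Write $y=\sum_kv^kA_k$ with $A_k=z_{(k)}+\int_0^\cdot y_k\,ds$, where $y_k=\sum_wz_{(k,w)}Z_w$ involves only shorter words. Each $A_k$ has Lipschitz constant $n^{o(1)}$. Suppose $\|y\|_\infty\le C\rho$ with $\rho=n^{-c}$. Given $s$, \eqref{eq:rough} provides $s'$ with $|s'-s|\le\rho$ and $|v(s')-v(s)|\ge\sqrt\rho/(2L_n)$. Moreover
\[
y(s')-y(s)=\partial y(s)\,\{v(s')-v(s)\}+O(n^{o(1)}\rho).
\]
So $\|\partial y\|_\infty\le n^{o(1)}\sqrt\rho$ is small. Iterating, every $\partial^iy$ is small. Hence so is
\[
A_k=\sum_{i\ge k}\frac{(-v)^{i-k}\,\partial^iy}{k!\,(i-k)!}.
\]
In particular $z_{(k)}=A_k(0)$ is small. For any $\rho\in[1/n,1]$ we have $\|y_k\|_\infty\le2\|A_k\|_\infty/\rho+n^{o(1)}\sqrt\rho$, so $y_k$ is small too. Induction on the length of the words proves the claim.

If the eigenvalue bound failed, then along a subsequence there would be such paths and unit vectors $z$ with $\|y\|_2$ small. Since $\|y\|_\infty\le\rho^{-1/2}\|y\|_2+n^{o(1)}\sqrt\rho$, this contradicts the claim.
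\end{proof}

\subsubsection*{Step 3: The fitted slope}
Let $s_j$ be the left end of cell $j$ in block time, and put $e_j=\widehat v(s_j)-\overline v_j$. Given $\F_1$, the $e_j$ are independent and centered. By \eqref{eq:pois} and \eqref{eq:osc}, both $e_j$ and the oscillation of $v$ on a cell are $\prec m^{-1/2}$. We claim that, uniformly for $s$ in cell $j$,
\begin{equation}\label{eq:eiv}
\widehat Z(s)=\overline Z_j+\partial Z(s_j)\,e_j+O_\prec(1/m).
\end{equation}

Write a coordinate of $Z$ as $v^kA$, where $A$ is $1$ or the integral of a shorter word. Write its counterpart in $\widehat Z$ as $\widehat v^{\,k}\widehat A$. Both $A$ and $\widehat A$ have Lipschitz constants $\prec1$. Suppose \eqref{eq:eiv} holds for the shorter word. Sum it over cells and apply \eqref{eq:md} to the terms in $e_j$. This gives $\sup|\widehat A-A|\prec1/m$. Hence on cell $j$
\[
\widehat v^{\,k}\widehat A=\overline v_j^{\,k}A(s_j)+k\,v(s_j)^{k-1}A(s_j)\,e_j+O_\prec(1/m).
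\]
The cell average of $v^kA$ is $\overline v_j^{\,k}A(s_j)+O_\prec(1/m)$, because $v-\overline v_j$ averages to zero. This proves \eqref{eq:eiv} by induction.

Let $\Omega_n\in\HH_1$ be an overwhelming event on which the conclusion of Lemma~\ref{lem:gram} holds, the hypothesis on the $\lambda_j$ holds, and $N_j\ge n\delta\overline V_j/2$ for all $j$. For the rest of this step we work on $\Omega_n$ and on a regular block. We have
\[
\int_{\text{cell }j}(X-\overline X_j)\,dN=\int_{\text{cell }j}(X-\overline X_j)(dN-nV\,dt)+n\int_{\text{cell }j}(X-\overline X_j)(V-\overline V_j)\,dt ,
\]
and both terms are $\prec n\delta\cdot\sqrt\delta\,q^{-1/4}$. Let $\overline\eps_j$ be the average noise in cell $j$. Dividing by $N_j\sqrt\Delta$, and then using Lemma~\ref{lem:taylor} and \eqref{eq:eiv}, we obtain
\begin{equation}\label{eq:reg}
\frac{\overline Y_j-X_{u_0}}{\sqrt\Delta}=\beta\cdot\widehat Z(s_j)-\beta\cdot\partial Z(s_j)\,e_j+\frac{\overline\eps_j}{\sqrt\Delta}+O_\prec(1/m).
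\end{equation}
The remainder is $\HH_1$-measurable.

The matrix $\widehat\Gamma_r=(2/m)\sum_{j\equiv r}\widehat Z(s_j)\widehat Z(s_j)^\top$ equals $\Gamma+O_\prec(m^{-1/2})$. After shrinking $\Omega_n$, its inverse has norm at most $n^{o(1)}$. Also
\[
\frac2m\sum_{j\equiv r}\widehat Z(s_j)\,\{\beta\cdot\partial Z(s_j)\}\,e_j\prec\frac1m .
\]
Indeed, replacing $\widehat Z(s_j)$ by $Z(s_j)$ costs $O_\prec(1/m)$, and then \eqref{eq:md} applies. By \eqref{eq:reg}, the least squares coefficient is therefore $\beta+\xi_r+O_\prec(1/m)$, where
\[
\xi_r=\widehat\Gamma_r^{-1}\frac2{m\sqrt\Delta}\sum_{j\equiv r}\widehat Z(s_j)\,\overline\eps_j .
\]
Given $\HH_1$, the $\xi_r$ are centered and independent across $r$ and across blocks. They satisfy
\[
E(|\xi_r|^2\,|\,\HH_1)\prec\nu^2:=(n\Delta^2)^{-1}\le Cn^{-c},
\]
where the last inequality uses $\alpha+\eta<1/2$.

The coordinates of $\partial Z$ are multiples of coordinates of $Z$, so \eqref{eq:eiv} applies to them. Put $c_j=\beta\cdot\partial^2Z(s_j)$, which is $\F_1$-measurable and $\prec1$. With Lemma~\ref{lem:taylor} we conclude that
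\begin{equation}\label{eq:slope}
\sqrt\ell\,\widehat h_j^{\,r}=\overline H_j+c_je_j+\xi_r\cdot\partial\widehat Z(s_j)+O_\prec(1/m),
\end{equation}
again with an $\HH_1$-measurable remainder.

\subsubsection*{Step 4: Replacing the fitted slope by the true one}
Insert \eqref{eq:slope} into $\sum_j\lambda_jT_j$, and recall that $D_j/\ell\prec\delta$.

On each block, the terms that contain noise have the form $\xi_0\cdot B_0+\xi_1\cdot B_1+\xi_0^\top B_2\xi_1$, with $\HH_1$-measurable $B_i\prec\Delta$. Given $\HH_1$, they are centered and independent across blocks. Their sum therefore has $L^2$ norm at most
\[
n^{o(1)}\sqrt\Delta\,\nu=n^{o(1)}(n\Delta)^{-1/2}\le n^{o(1)}/m .
\]

The terms $2\lambda_j\overline H_jc_je_jD_j/\ell$ are defined on all blocks. They are lagged martingale differences for $(\HH_t)$, because $e_j$ and $D_j$ use disjoint cells. By \eqref{eq:md} their sum is $\prec\sqrt{\delta/m}\le1/m$.

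Apart from the leading term, every other term is $\prec\delta/m$ per cell. Hence
\begin{equation}\label{eq:step4}
E\Big[1_{\Omega_n}\Big|\sum_j\lambda_j\big(T_j-M_j-\overline H_j^{\,2}V_{[j]}^2/\ell\big)\Big|\Big]\le n^{o(1)}/m .
\end{equation}

\subsubsection*{Step 5: From the intensity back to the price}
Let $u=(j-1)\delta$. For $F\in\mathcal A$ and $p<2$, the BDG and H\"older inequalities and C(1) give
\[
\Big\|\sup_{u\le t\le u+3\delta}\big|F_t-F_u-\sqrt\ell\,F_u^{(1)}\sigma_u(W_t-W_u)\big|\Big\|_p\le n^{o(1)}\ell\delta .
\]
They also give $\|a_t-a_u\|_p\le n^{o(1)}\sqrt{\ell\delta}$ on this interval. The average $\overline H_j$ is known at time $j\delta$, where the support of $g_j$ begins. So \eqref{eq:V} yields
\begin{equation}\label{eq:freeze}
\overline H_jV_{[j]}/\sqrt\ell=H_ub_uX_{[j]}+J_j+R_j ,
\end{equation}
where
\begin{align*}
J_j={}&\sqrt\ell\,\sigma_u^2\int g_j(t)\big\{H_u^{(1)}b_u(\overline W_j-W_u)+H_ub_u^{(1)}(W_t-W_u)\big\}\,dW_t\\
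&+\sqrt\ell\,H_ua_u\int g_j\,dt .
\end{align*}
Here $J_j\prec\sqrt\ell\,\delta$ and $R_j\prec\sqrt\ell\,\delta$. In addition, $\|R_j\|_{3/2}\le n^{o(1)}\ell\delta^{3/2}$.

Square \eqref{eq:freeze}. The terms $(J_j+R_j)^2$ and $X_{[j]}R_j$ have $L^1$ norm at most $n^{o(1)}\ell\delta^2$. So does $(X_{[j]}-\sigma_uW_{[j]})J_j$, because $\|X_{[j]}-\sigma_uW_{[j]}\|_2\le C\delta$.

The remaining cross term is $2\lambda_jH_ub_u\sigma_uW_{[j]}J_j$. Reflecting the increments of $W$ after time $u$ preserves $J_j$ and changes the sign of $W_{[j]}$. These terms are therefore lagged martingale differences for $(\G_t)$, and their sum is $\prec\sqrt\ell\,\delta$. Altogether,
\[
E\Big|\sum_j\lambda_j\big(\overline H_j^{\,2}V_{[j]}^2/\ell-H_u^2b_u^2X_{[j]}^2\big)\Big|\le n^{o(1)}\ell\delta\le n^{o(1)}/m .
\]
On $\Omega_n$ we have $H_ub_u=1$ whenever $\lambda_j>0$. Together with \eqref{eq:step4}, this proves Proposition~\ref{pro:key}.

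\subsubsection*{Step 6: Conclusion}
The variables $(\int g_j\sigma\,dW)^2-\int g_j^2\sigma^2dt$ are lagged martingale differences, and so are the $M_j$. The drift changes $X_{[j]}^2$ by $O(\delta^{3/2})$ in $L^1$. Hence
\begin{equation}\label{eq:lead}
E\Big|\sum_j\lambda_j\Big(X_{[j]}^2-\int g_j^2\sigma^2dt\Big)\Big|\le C\sqrt\delta,\qquad\sum_j\lambda_jM_j\prec\sqrt\delta .
\end{equation}
Under C(5) take $H=1/b$ and $\lambda_j=1$. The moments of $H$ are then bounded, so \eqref{eq:cov} gives $EM_j^2\le C\delta^2$ and $\|\sum_jM_j\|_2\le C\sqrt\delta$. Finally, $\sum_j\int g_j^2\sigma^2dt=\QV+O(\delta)$. The total error is $O_p(\sqrt\delta+n^{o(1)}/m)$, which proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsubsection*{Step 1: Two hypotheses}
Take standard normal noise, $\kappa\in[0,1]$ and $R\ge1$. Under $P_\kappa$ let
\[
X=(1+\kappa)W,\qquad dO=-\frac{R}{1+\kappa}O\,dt+dW,\quad O_0=0,\qquad S=X-\kappa O .
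\]
Then
\[
dS=dW+\frac{\kappa R}{1+\kappa}O\,dt,\qquad dO=-RO\,dt+dS .
\]
Thus $O$ is a functional of $S$ that does not involve $\kappa$. Since $EO_t^2\le(1+\kappa)/(2R)$, Girsanov's theorem bounds the Kullback--Leibler divergence of the law of $S$ under $P_\kappa$ from its law under $P_0$ by $\kappa^2R/4$.

In each construction below, $V$ is a functional $V^\kappa$ of $S$. Given $S$, the data form a marked Poisson process. The marks are $N(S_t+\kappa O_t,1)$. By the chain rule and the data processing inequality, the divergence between the laws of the data satisfies
\begin{equation}\label{eq:KL}
{\rm KL}\le\frac{\kappa^2R}4+\frac n2\,E_\kappa\int_0^1\Big\{\max(V^\kappa,V^0)\log^2\frac{V^\kappa}{V^0}+\kappa^2V^\kappa O^2\Big\}dt .
\end{equation}
The two values of $\QV$ differ by at least $2\kappa$. If ${\rm KL}\le1/2$, Pinsker's inequality shows that every estimator errs by at least $\kappa$ with probability at least $1/4$ under $P_0$ or under $P_\kappa$.

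Write $(\mathcal LF)_t=\sqrt\ell\int_0^te^{-\ell(t-s)}dF_s$.

\emph{First construction.} Let $V=\exp(\mathcal LX)$ and $R=\sqrt{n\ell}$. This is the example of Section~\ref{sec:setup}. We have $\log(V^\kappa/V^0)=\kappa\mathcal LO$. Integration by parts gives
\[
\|(\mathcal LO)_t\|_4\le2\sqrt\ell\,\sup_s\|O_s\|_4\le C\sqrt{\ell/R}.
\]
All exponents are centered Gaussian with bounded variance. So \eqref{eq:KL} is at most $C\kappa^2(R+n\ell/R)$, and we may take $\kappa=c(n\ell)^{-1/4}$.

\emph{Second construction.} Let $V=e^U$ with $U=\mathcal LS$, and let $R=\min(\ell,\sqrt n)$. Put $\widetilde O=\sqrt R\,O$ and $\rho=\sqrt{R/\ell}\le1$. Then
\[
dU=\ell\Big(-U+\frac{\kappa\rho\,\widetilde O}{1+\kappa}\Big)dt+\frac{\sqrt\ell\,dX}{1+\kappa},\qquad
d\widetilde O=-\ell\,\frac{\rho^2\widetilde O}{1+\kappa}\,dt+\frac{\rho\sqrt\ell\,dX}{1+\kappa}.
\]
The pair $(U,\widetilde O)$ is centered Gaussian with bounded variance. Each $V^{(I)}$ is $e^U$ times a polynomial in this pair with bounded coefficients, and $b=e^U/(1+\kappa)$. Hence C(4)--C(5) hold with universal constants.

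Now $V^\kappa=V^0$, so \eqref{eq:KL} is at most $C\kappa^2(R+n/R)\le2C\kappa^2n/R$. We may take $\kappa=c\min(q^{-1/2},n^{-1/4})$.

The larger of the two choices of $\kappa$ is $cn^{-\gamma(\alpha)}$. This proves (i).

For Remark~\ref{rem:exo}, let $V=\exp\{\mathcal L(W+B)\}$, with $B$ an independent Brownian motion, and let $R=\sqrt n$. Condition on $(S,S')$, where $S'=W+B-S$. The divergence for this pair is at most $\kappa^2R/2$. The intensity is the same functional $\exp\{\mathcal L(S+S')\}$ under both hypotheses. So ${\rm KL}\le C\kappa^2\sqrt n$, and we may take $\kappa=cn^{-1/4}$.

\subsubsection*{Step 2: A pre-averaging estimator}
Let $\tilde\delta=1/\lceil\sqrt n\rceil$. For $1\le k\le1/\tilde\delta-3$, let $\tilde g_k$ be the sine windows built with $\tilde\delta$ in place of $\delta$. Define
\[
\widetilde T_k=\prod_{r=0}^1\ \sum_{i\ge3,\ i\equiv r\ ({\rm mod}\ 2)}\tilde g_k(t_{i-2})\,(Y_{t_i}-Y_{t_{i-2}}).
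\]

\begin{Lem}\label{lem:pre}
Assume C(1)--C(4), with any $\alpha\in[0,1]$. Let $\chi_k\in\{0,1\}$ be $\G_{k\tilde\delta}$-measurable, and put $p_n=\tilde\delta\sum_kE\chi_k+1/n$. On an overwhelming event,
\[
\Big\|\sum_k\chi_k\Big(\widetilde T_k-\int\tilde g_k^2\sigma^2dt\Big)\Big\|_1\le n^{-1/4+o(1)}\sqrt{p_n}.
\]
\end{Lem}
\begin{proof}
Since $\sup1/V\prec1$, the largest gap between observations, including the two end gaps, is $\prec1/n$. We work on the event that it is less than $\tilde\delta/2$.

Let $t_*$ be the last observation time of parity $r$ before $t$, or $0$ if there is none. The signal part of the $r$th factor of $\widetilde T_k$ is $\int\tilde g_k(t_*)\,dX_t$, and its integrand is predictable. By BDG it equals $\int\tilde g_k\sigma\,dW+O_\prec(\tilde\delta)$.

By summation by parts, the noise part has coefficients $\tilde g_k(t_{i-2})-\tilde g_k(t_i)$. They are $\prec\tilde\delta$, and their absolute values sum to at most $2$. So its variance given $\HH_1$ is $\prec\tilde\delta$. Given $\HH_1$, the noise parts are centered, independent for the two parities, and finitely dependent in $k$.

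If $Z\prec x$, then $E\chi_kZ^2\le n^{o(1)}x^2(E\chi_k+1/n)$, and similarly for $|Z|$. Hence the terms containing noise have a sum of $L^2$ norm at most $n^{o(1)}(\tilde\delta p_n)^{1/2}$. By \eqref{eq:md} on the grid of mesh $\tilde\delta$, the same is true of the terms $\chi_k\{(\int\tilde g_k\sigma dW)^2-\int\tilde g_k^2\sigma^2dt\}$. Each remaining term is $\chi_kO_\prec(\tilde\delta^{3/2})$, and together they contribute at most $n^{o(1)}\tilde\delta^{1/2}p_n$.
\end{proof}

Taking $\chi_k=1$ shows that $\sum_k\widetilde T_k$ has the property claimed in (ii). \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}
Take $H=1/b$ and $\lambda_j=1$. The condition on $\eta$ gives $n^{o(1)}/m=o(\sqrt\delta)$. By Proposition~\ref{pro:key}, the normalized error is $A_n+B_n+o_p(1)$, where
\[
A_n=\delta^{-1/2}\Big(\sum_jX_{[j]}^2-\QV\Big),\qquad B_n=\delta^{-1/2}\sum_jM_j .
\]
Let $\varrho^\pm_{jk}$ equal $1$ if $j=k$, $\pm1/\pi$ if $|j-k|=1$, and $0$ otherwise. Direct integration gives
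\[
\int g_jg_k\,dt=\delta\varrho^+_{jk},\qquad\int g_j'g_k'\,dt=\frac{\pi^2}{4\delta}\varrho^-_{jk}.
\]
Let $u$ precede cells $j$ and $k$ by at most a bounded number of cells. By \eqref{eq:freeze}, \eqref{eq:osc} and C(1), in every $L^p$,
\begin{equation}\label{eq:local}
\overline H_jV_{[j]}/\sqrt\ell=\sigma_uW_{[j]}+o(\sqrt\delta),\qquad\overline H_j\overline H_ks_{jk}/\ell=\delta\psi_u\varrho^-_{jk}+o(\delta).
\end{equation}

\subsubsection*{Step 1: The Brownian term}
The drift is negligible in $A_n$. To see this, consider $\sum_j(\int g_j\sigma dW)(\int g_j\mu\,dt)$ and replace $\mu$ in the $j$th term by $\overline\mu_j$. By continuity of translation in $L^2(dt\otimes dP)$, this costs $o(\sqrt\delta)$ in $L^1$. The resulting sum is $O_p(\delta)$ by \eqref{eq:md}.

By It\^o's formula, $A_n$ is then the terminal value, up to $o_p(1)$, of the continuous martingale
\[
2\delta^{-1/2}\int_0^t\sum_jg_j(s)\Big(\int_0^sg_j\sigma\,dW\Big)\sigma_s\,dW_s .
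\]
Freeze $\sigma$ at the start of each window and apply \eqref{eq:md}. The covariation of this martingale with $W$ tends to zero. Its quadratic variation tends to
\[
2\sum_k(\varrho^+_{jk})^2\int_0^t\sigma_s^4\,ds=\Big(2+\frac4{\pi^2}\Big)\int_0^t\sigma_s^4\,ds .
\]
It is also orthogonal to every bounded martingale orthogonal to $W$. These three properties imply stable convergence to a conditionally centered Gaussian limit with that variance (Jacod and Shiryaev, 2003, Theorem IX.7.3). Let $\Sigma'$ denote the limiting variance at $t=1$.

\subsubsection*{Step 2: The Poisson term}
Given $\F_1$, the $M_j$ are centered and $1$-dependent. Insert \eqref{eq:local} into \eqref{eq:cov}, and use \eqref{eq:md} to replace $W_{[j]}W_{[k]}$ by its mean. We obtain
\begin{align*}
{\rm Var}(B_n|\F_1)&=\int_0^1\Big\{4\Big(1-\frac2{\pi^2}\Big)\sigma^2\psi+2\Big(1+\frac2{\pi^2}\Big)\psi^2\Big\}dt+o_p(1)\\
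&=\Sigma_n-\Sigma'+o_p(1).
\end{align*}
Moreover $\delta^{-3/2}\sum_jE(|M_j|^3|\F_1)\prec\sqrt\delta$. For centered $1$-dependent summands with total variance one, the Kolmogorov distance to the normal law is at most a constant times the sum of the third absolute moments (Chen and Shao, 2004). Hence the conditional law of $B_n$ tends in probability to $N(0,\Sigma-\Sigma')$. Where $\Sigma=\Sigma'$, this follows from Chebyshev's inequality instead. Since $A_n$ is $\F_1$-measurable, conditioning on $\F_1$ in the characteristic function gives the stated limit.

\subsubsection*{Step 3: The variance estimator}
Put $T_j^*=\sigma_{(j-1)\delta}^2W_{[j]}^2+M_j$. By \eqref{eq:slope} and \eqref{eq:local}, $\|(T_j-T_j^*)1_{\Omega_n}\|_2=o(\delta)$. We may therefore replace $T$ by $T^*$ in $\widehat\Sigma_n$.

Let $u=(j-1)\delta$ and $j\le k,k'\le j+4$. By \eqref{eq:cov} and \eqref{eq:local}, in $L^1$,
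\[
E\big[(T_k^*-\delta\sigma_u^2)(T_{k'}^*-\delta\sigma_u^2)\,\big|\,\G_u\big]=2\delta^2\big(\sigma_u^2\varrho^+_{kk'}+\psi_u\varrho^-_{kk'}\big)^2+o(\delta^2).
\]
Thus the conditional mean of the $j$th product in $\widehat\Sigma_n$ is $\delta^2$ times the integrand of $\Sigma_n$ at $u$, up to $o(\delta^2)$. By \eqref{eq:md}, $\widehat\Sigma_n-\Sigma_n\overset p\to0$. \qed

\subsection{Proof of Theorem \ref{thm:deg}}\label{app:deg}
Since $0<\alpha<1/2$, we can fix $\eta$, $d$ and $c_0>0$ so that $1/m+\sqrt\delta\le Cn^{-1/4-3c_0}$.

\subsubsection*{Step 1: Selecting blocks}
For each block except the first, let $\widehat B$ be $(\ell\Delta)^{-1}$ times the sum of those $D_j$ whose windows lie in the preceding block. Let $\varsigma\in[K^{-2},K^2]$ be the average of $\sigma^2$ over that preceding block. Use \eqref{eq:md} to replace $D_j$ by $V_{[j]}^2$. Then freeze $b$ by \eqref{eq:osc}, and use \eqref{eq:md} again for $\sum X_{[j]}^2$. This gives
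\[
\widehat B=\varsigma\,b_t^2+O_\prec(\theta^{1/2}+m^{-1/2}),
\]
uniformly for $t$ in the current block and the next one.

Given a threshold $\omega\in(0,1]$, accept the block if $\widehat B\ge\omega^2$. Reject the first block. There is $\zeta_0>0$ such that, if $\omega\ge n^{-\zeta_0}$, the following hold with overwhelming probability:
\begin{itemize}[noitemsep]
\item $|b|\ge\omega/(2K)$ on each accepted block and on its successor;
\item $|b|\le2K\omega$ on each rejected block other than the first.
\end{itemize}

Let $\chi_k=1$ if $k\tilde\delta$ lies in a rejected block, and $\chi_k=0$ otherwise. Put
\[
\lambda(t)=\sum_k(1-\chi_k)\tilde g_k(t)^2,\qquad\lambda_j=\lambda((j-1)\delta).
\]
These weights have the measurability required in Proposition~\ref{pro:key} and Lemma~\ref{lem:pre}. The estimator is $\sum_j\lambda_jT_j+\sum_k\chi_k\widetilde T_k$.

The function $\lambda$ has total variation at most $C/\Delta$. Therefore
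\[
\int_0^1\Big|\sum_j\lambda_jg_j^2+\sum_k\chi_k\tilde g_k^2-1\Big|\,dt\le C(\delta/\Delta+\tilde\delta)\le C/m .
\]
The error of the estimator is thus $\mathcal E_1(\omega)+\mathcal E_2(\omega)+O(1/m)$, where
\[
\mathcal E_1=\sum_j\lambda_j\Big(T_j-\int g_j^2\sigma^2dt\Big),\qquad\mathcal E_2=\sum_k\chi_k\Big(\widetilde T_k-\int\tilde g_k^2\sigma^2dt\Big).
\]

\subsubsection*{Step 2: Choosing the threshold}
First let $\omega=\omega_n$ be any sequence of the form $n^{-o(1)}$. Take a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that vanishes near $0$ and equals $1$ outside $(-1,1)$. Then $H=\phi(2Kb/\omega)/b$ is smooth with moment bounds $n^{o(1)}$. Since $\tilde\delta=o(\Delta)$, a cell with $\lambda_j>0$ lies in an accepted block or in its successor. With overwhelming probability all such blocks are regular. Proposition~\ref{pro:key}, \eqref{eq:lead} and Markov's inequality give
\begin{equation}\label{eq:E1}
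\sup_PP\big(|\mathcal E_1(\omega_n)|>n^{-1/4-c_0}\big)\le n^{-c_0}\quad\text{for all large }n .
\end{equation}

It follows that \eqref{eq:E1} also holds with $\omega_n=n^{-\zeta}$ for some fixed $\zeta\in(0,\zeta_0)$. Otherwise there would be $\zeta_i\to0$ and $n_i\uparrow\infty$ such that the inequality fails at $n_i$ with threshold $n_i^{-\zeta_i}$. These thresholds extend to a sequence of the form $n^{-o(1)}$, which is a contradiction.

For this $\zeta$, C(5$'$) bounds the expected total length of the rejected blocks by $\Delta+Cn^{-\zeta/K}+O(1/n)$. Lemma~\ref{lem:pre} then gives $\mathcal E_2=O_p(n^{-1/4-c})$ for some $c>0$. \qed

\subsection{Proof of Proposition \ref{pro:tri}}\label{app:tri}
Multiply time by $\ell$ and $W$ by $\sqrt\ell$, and extend the model to $[0,\infty)$. Then $dU=-U\,ds+dW$, and the observation times $\tau_i$ have intensity $qV$. Define $T(s,y)$ by $\int_s^{s+T(s,y)}V\,ds'=y$, and put $\Phi(s,y)=(W_{s+T(s,y)}-W_s)^3$. The inequalities of Jensen and Markov give $P(T(s,y)>r)\le(y/r)^pEV_0^{-p}$. So $T$ and $\Phi$ have all moments, bounded polynomially in $y$.

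Up to at most $q$ terms, which contribute $O_\prec(1/\ell)$, the statistic equals
\[
\frac1{\ell q}\sum_{\tau_i\le\ell t}\Phi(\tau_i,y_i),\qquad y_i=\int_{\tau_i}^{\tau_{i+\lfloor q\rfloor}}V\,ds .
\]
Here $qy_i$ is Gamma distributed with shape $\lfloor q\rfloor$, independently of $(W,U_0,\tau_i)$. Replacing each $y_i$ by $1$ costs at most $tE[V_0|\Phi(0,y_1)-\Phi(0,1)|]$ in $L^1$. This tends to zero by continuity and uniform integrability. The resulting sum differs from $\ell^{-1}\int_0^{\ell t}V_s\Phi(s,1)\,ds$ by $O((\ell q)^{-1/2})$ in $L^2$. By the ergodic theorem the limit is $\bar vt$, where, with $T=T(0,1)$,
\[
\bar v=E[V_0W_T^3]=3E[V_0TW_T].
\]

Now add the drift $\kappa s$ to $W_s$. This raises $U_s$ by $\kappa(1-e^{-s})$. So $T$ decreases in $\kappa$, with derivative $-\Lambda$ at $\kappa=0$, where
\[
\Lambda=V_T^{-1}\int_0^T(1-e^{-s})V_s\,ds>0 .
\]
By Girsanov's theorem, the derivative of $E[T\wedge r\,|\,U_0]$ at $\kappa=0$ is $E[(T\wedge r)W_{T\wedge r}\,|\,U_0]$. By Fatou's lemma, it is at most $-E[\Lambda1_{\{T<r\}}\,|\,U_0]$. Letting $r\to\infty$ gives $E[TW_T\,|\,U_0]<0$, and hence $\bar v<0$. \qed

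\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Barndorff-Nielsen, O.E., Hansen, P.R., Lunde, A., Shephard, N., 2008. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. Econometrica 76, 1481--1536.
\item Bibinger, M., Hautsch, N., Malec, P., Rei\ss, M., 2014. Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. Ann. Statist. 42, 1312--1346.
\item Bibinger, M., Jirak, M., Rei\ss, M., 2016. Volatility estimation under one-sided errors with applications to limit order books. Ann. Appl. Probab. 26, 2754--2790.
\item Chen, L.H.Y., Shao, Q.-M., 2004. Normal approximation under local dependence. Ann. Probab. 32, 1985--2028.
\item Dahlhaus, R., Tunyavetchakit, S., 2016. Volatility decomposition and estimation in time-changed price models. Preprint.
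\item Delattre, S., Robert, C.Y., Rosenbaum, M., 2013. Estimating the efficient price from the order flow: a Brownian Cox process approach. Stochastic Process. Appl. 123, 2603--2619.
\item Fukasawa, M., 2010. Realized volatility with stochastic sampling. Stochastic Process. Appl. 120, 829--852.
\item Gloter, A., Jacod, J., 2001. Diffusions with measurement errors. I. Local asymptotic normality. ESAIM Probab. Stat. 5, 225--242.
\item Gubinelli, M., 2004. Controlling rough paths. J. Funct. Anal. 216, 86--140.
\item Hairer, M., Pillai, N.S., 2013. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. Ann. Probab. 41, 2544--2598.
\item Jacod, J., Li, Y., Mykland, P.A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: the pre-averaging approach. Stochastic Process. Appl. 119, 2249--2276.
\item Jacod, J., Shiryaev, A.N., 2003. Limit Theorems for Stochastic Processes, 2nd ed. Springer.
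\item Koike, Y., 2017. Time endogeneity and an optimal weight function in pre-averaging covariance estimation. Stat. Inference Stoch. Process. 20, 15--56.
\item Levin, D., Lyons, T., Ni, H., 2013. Learning from the past, predicting the statistics for the future, learning an evolving system. arXiv:1309.0260.
\item Li, Y., Mykland, P.A., Renault, E., Zhang, L., Zheng, X., 2014. Realized volatility when sampling times are possibly endogenous. Econometric Theory 30, 580--605.
\item Li, Y., Xie, S., Zheng, X., 2016. Efficient estimation of integrated volatility incorporating trading information. J. Econometrics 195, 33--50.
\item Li, Y., Zhang, Z., Zheng, X., 2013. Volatility inference in the presence of both endogenous time and microstructure noise. Stochastic Process. Appl. 123, 2696--2727.
\item Rei\ss, M., 2011. Asymptotic equivalence for inference on the volatility from noisy observations. Ann. Statist. 39, 772--802.
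\item Robert, C.Y., Rosenbaum, M., 2012. Volatility and covariation estimation when microstructure noise and trading times are endogenous. Math. Finance 22, 133--164.
\item Stoltenberg, E.A., Mykland, P.A., Zhang, L., 2022. A CLT for second difference estimators with an application to volatility and intensity. Ann. Statist. 50; arXiv:1903.09873.
\item Zhang, L., 2006. Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. Bernoulli 12, 1019--1043.
\end{list}}
\end{document}
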